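\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{assumption}{Assumption}[section]
\newtheorem{remark}{Remark}[section]
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\sign}{sign}

\title{A Convex Penalty Attains the Best-Subset Prediction Rate on Every Design:\\
The Role of Concavity in Difference-of-Convex (DC) Regularization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In sparse linear regression, best subset selection has prediction error of order $\sigma^2 s\log(ep/s)/n$ for every design matrix. The corresponding guarantees for the LASSO, and for directional-stationary (d-stationary) solutions with the usual difference-of-convex (DC) penalties, need a restricted eigenvalue condition. We show that neither this condition nor non-convexity is necessary. For every design there is a \emph{seminorm} penalty, depending on the design alone, for which penalized least squares satisfies a sharp oracle inequality at all sparsity levels. For Gaussian noise of known variance, the remainder is $(2+o(1))\sigma^2 s\log(p/s)/n$ as $p/s\to\infty$, and the constant $2$ cannot be improved on orthogonal designs. For Gaussian rows with any known nonsingular covariance, minimizing a seminorm recovers a given $s$-sparse vector from $(2+o(1))s\log(p/s)$ noiseless observations with high probability, whatever the condition number. The penalty is obtained by optimally transporting the Gaussian measure to the set of sparse fits. We then identify what the concave part of a DC penalty is needed for. On orthogonal designs with $p/s\to\infty$, no convex penalty has the oracle risk, however strong the signal. On every design, any concavity $\eta\in(0,1)$ yields the oracle fit under a separation condition proportional to $1/\eta$. Our penalties are not coordinate-separable in general. We prove that they exist and do not claim that they can be computed efficiently.

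\medskip\noindent
\emph{MSC subject classifications:} Primary 62J05, 62C20; secondary 62J12.

\noindent
\emph{Keywords:} high-dimensional sparse regression, convex regularization, DC regularization, oracle inequality, optimal transport.
\end{abstract}

\section{Introduction}

Penalized least squares is the standard way to estimate a sparse regression vector. Its theory has two parts that have remained far apart. Penalties on the number of selected variables work for every design and are highly non-convex. Convex penalties, and non-convex ones whose stationary points can be controlled, are known to work under conditions on the design. It is natural to regard these conditions as the price of convexity. This paper shows that, for the rate of prediction, convexity has no statistical price.

\subsection{Sparsity induced penalties and eigenvalue conditions}

Consider the model
\begin{equation}\label{eq:model}
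y=X\beta^*+\epsilon,
\end{equation}
where $X\in\R^{n\times p}$, the vector $\beta^*$ has at most $s$ nonzero entries, and the noise has level $\sigma$. For arbitrary $X$, the prediction error $\|X(\hat\beta-\beta^*)\|_2^2/n$ can be made of order $\sigma^2s\log(ep/s)/n$. This is achieved by complexity penalties \cite{BM}, exponential weighting \cite{LB,RT} and $Q$-aggregation \cite{DRXZ}. The last of these solves a convex program in the mixing weights, but none of them is least squares with a convex penalty on $\beta$. The LASSO and SLOPE bounds contain a further factor $1/\gamma$, where $\gamma$ is a restricted eigenvalue of the column-normalized design \cite{BRT,BLT}. SLOPE attains the exact minimax constant for orthogonal and isotropic Gaussian designs \cite{SC}.

Several lower bounds suggest that such conditions are unavoidable. Bellec \cite{Bellec} shows that the compatibility constant governs the bias of the LASSO for large signals. Zhang, Wainwright and Jordan \cite{ZWJ} construct designs on which coordinate-separable penalties have a local minimizer with error of order $n^{-1/2}$. Kelner, Koehler, Meka and Rohatgi \cite{KKMR1} construct covariances for which the LASSO, after any linear preconditioning, needs a power of $p$ many noiseless samples to recover a vector of logarithmic sparsity. For isotropic designs in the proportional regime, Celentano and Montanari \cite{CM} prove a gap between convex penalties and Bayes procedures, using optimal transport to analyze symmetric penalties. These results do not decide whether \emph{some} convex penalty attains the best-subset rate on a given design.

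\subsection{DC penalties and our contributions}

SCAD \cite{FL}, MCP \cite{Zhang} and their relatives have the DC form $\lambda\|\beta\|_1-h_\lambda(\beta)$ with $h_\lambda$ convex \cite{APX}. Our starting point is the work of Cao, Huo and Pang \cite{CHP}, who ask when the d-stationary solutions of the unconstrained DC problem are statistically accurate. They prove $\|\hat\beta-\beta^*\|_2\le 5\lambda\sqrt s/(2\gamma)$ under a restricted eigenvalue condition and an additional condition on the solution itself. They obtain the oracle property when, in addition, the signal is strong and the concavity is below $\gamma$. Related guarantees use a side constraint \cite{LW} or restrict attention to solutions connected to the origin \cite{FZ}. They also need an eigenvalue condition.

We allow the penalty to be non-separable and to depend on the design, though not on the response. Our results hold for all d-stationary solutions.

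\begin{enumerate}
\item For every $X$ there is a seminorm that gives a sharp oracle inequality with the best-subset remainder, under Gaussian or independent sub-Gaussian noise of known level (Theorem \ref{thm:pred}). Here the concave part is zero and no condition is placed on $X$.
\item Under a support-free restricted eigenvalue condition with known $s$ and $\gamma$, adding a small $\ell_1$ term gives an estimation error proportional to $\gamma^{-1/2}$ in place of $\gamma^{-1}$ (Theorem \ref{thm:est}).
\item For Gaussian rows with any known covariance, a seminorm gives noiseless recovery from $(2+o(1))s\log(p/s)$ samples as $p/s\to\infty$. It gives stable recovery, without knowledge of the noise level, from $O(s\log(ep/s))$ samples (Theorem \ref{thm:random}).
\item On orthogonal designs with $p/s\to\infty$, the oracle risk requires a concave part (Theorem \ref{thm:lower}). On every design, an arbitrarily small concave part gives the oracle fit for well-separated signals (Theorem \ref{thm:oracle}).
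\end{enumerate}

The first three results follow from one geometric statement, Theorem \ref{thm:main}, which is the main contribution. It is known that the error of a convex method is controlled by the distance from a Gaussian vector to the subdifferential of the penalty at the truth \cite{CRPW,OH,TOH}. That literature computes the distance for given penalties, and \cite{TGV} compares penalties for particular models. We prove that for \emph{any} finite family of subspaces, one seminorm makes this distance as small as the usual model selection complexity, at every point of every subspace. We are not aware of an earlier result of this kind.

\subsection{Notations}

We write $\|\cdot\|$ or $\|\cdot\|_2$ for the Euclidean norm, $\|\beta\|_0$ for the number of nonzero entries, and $\dist$ for the Euclidean distance to a set. The letter $g$ denotes a standard Gaussian vector in the Euclidean space under discussion, and $\Gamma$ is its law. For $T\subset\{1,\dots,p\}$, $E_T$ is the span of the columns of $X$ indexed by $T$, and $\Pi_T$ is the orthogonal projection onto it. For $1\le s\le p$, let
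\begin{equation}\label{eq:rs}
\ell_s=\log(2ep/s),\qquad r_s^2=2s\big(\ell_s+\sqrt{\ell_s}+1\big).
\end{equation}
Then $r_s^2\le5s\ell_s$, and $r_s^2=(2+o(1))s\log(p/s)$ as $p/s\to\infty$.

\subsection{Organization}

Section \ref{sec:basic} collects definitions and known Gaussian inequalities. Section \ref{sec:form} states the assumptions and introduces the penalty. Section \ref{sec:cons} gives the error bounds, and Section \ref{sec:concave} treats the oracle property. Generalized losses are considered in Section \ref{sec:glm}, and Section \ref{sec:concl} concludes. All proofs are in the Appendix.

\section{DC penalties and related basic properties}\label{sec:basic}

\subsection{Directional stationary points}

\begin{definition}
A point $\hat\beta$ of a convex set $\Omega$ is a d-stationary solution for $Q$ on $\Omega$ if the directional derivative satisfies $Q'(\hat\beta;\beta-\hat\beta)\ge0$ for all $\beta\in\Omega$.
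\end{definition}

\begin{definition}\label{def:concavity}
A penalty $P$ has concavity at most $\eta\in[0,1)$ if $P(\beta)+\frac{\eta}{2n}\|X\beta\|^2$ is a closed proper convex function.
\end{definition}

Such a penalty is DC, and $\eta=0$ is the convex case. Since $\eta<1$, the penalized least squares objective is convex. Its d-stationary solutions are therefore its global minimizers, and they all have the same fit $X\hat\beta$. If $\hat\beta$ minimizes $L+P$ over $\Omega$, with $L$ differentiable and $P$ convex, then
\begin{equation}\label{eq:vi}
\langle\nabla L(\hat\beta),\hat\beta-\beta\rangle\le P(\beta)-P(\hat\beta)\qquad\text{for all }\beta\in\Omega.
\end{equation}

\subsection{Gaussian inequalities}

We use three known results.

\begin{enumerate}
\item[(G1)] \emph{Gaussian concentration.} If $\Phi$ is $1$-Lipschitz, then $\E\exp\{\theta(\Phi(g)-\E\Phi(g))\}\le e^{\theta^2/2}$ for all real $\theta$. In particular, $\operatorname{Var}\Phi(g)\le1$.
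\item[(G2)] \emph{Talagrand's transport inequality} \cite{Talagrand}. For every probability measure $\nu$, $W_2^2(\nu,\Gamma)\le2\operatorname{KL}(\nu\,\|\,\Gamma)$. Taking $\nu=\Gamma(\cdot\mid A)$ for a Borel set $A$ gives
\[
\E\dist^2(g,A)\le2\log(1/\Gamma(A)).
\]
\item[(G3)] \emph{Gordon's comparison inequality} \cite{Gordon}. Let $Z$ be an $m\times k$ matrix of independent standard Gaussian entries, let $g_m\sim N(0,I_m)$, and let $\psi$ be continuous on the unit sphere of $\R^k$. Then
\[
\E\min_{\|h\|=1}\{\|Zh\|+\psi(h)\}\ge\E\|g_m\|+\E\min_{\|h\|=1}\{\langle g,h\rangle+\psi(h)\}.
\]
\end{enumerate}

\section{Formulation and assumptions}\label{sec:form}

\subsection{A seminorm adapted to a family of subspaces}

\begin{theorem}\label{thm:main}
Let $\{E_a\}$ be a finite family of linear subspaces that together span a Euclidean space $H$. Let $\dim E_a\le d_a$, and let $L_a\ge0$ satisfy $\sum_ae^{-L_a}\le1$. Then there is a seminorm $N$ on $H$ such that, for every $a$ and every $\mu\in E_a$,
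\begin{equation}\label{eq:main}
\E\dist^2\big(g,\partial N(\mu)\big)\le 2L_a+2\sqrt{d_aL_a}+2d_a.
\end{equation}
\end{theorem}

The bound does not involve the dimension of $H$ or the angles between the subspaces. The proof is in Appendix \ref{app:main}, and its idea is as follows.

Suppose first that there are only $M$ candidate points. The optimal transport from $\Gamma$ to the uniform distribution on these points is the gradient of a convex function \cite{Brenier,AHA}. At each candidate, the conjugate function has a subdifferential of Gaussian measure $1/M$. By (G2), the mean squared distance from $g$ to this set is at most $2\log M$, wherever the points are placed.

Discretizing the subspaces would give a bound that grows with the resolution and with the size of the signal. This loss is avoided by a slicing property: within one subspace $E_a$, the choice between candidates depends only on the projection of $g$ onto $E_a$. A minimax argument then makes the bound uniform, and a limit along rays produces a seminorm.

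\subsection{Formulation}

Apply Theorem \ref{thm:main} to the column space $H$ of $X$ and the subspaces $E_T$, $T\ne\emptyset$, with $d_T=|T|$ and $L_T=|T|\,\ell_{|T|}$. These weights are admissible because
\[
\sum_{s=1}^p\binom ps\Big(\frac{s}{2ep}\Big)^s\le\sum_{s\ge1}2^{-s}=1 .
\]
Call the resulting seminorm $N_X$, and set $P_X(\beta)=N_X(X\beta)$. Then
\begin{equation}\label{eq:key}
\E\dist^2\big(g,\partial N_X(X\beta)\big)\le r_s^2\qquad\text{whenever }\|\beta\|_0\le s.
\end{equation}
We study the problem
\begin{equation}\label{eq:obj}
\min_{\beta\in\R^p}\ \frac1{2n}\|y-X\beta\|^2+\frac\sigma nP_X(\beta).
\end{equation}
The penalty does not depend on $s$. It is positively homogeneous, so \eqref{eq:obj} has the scale invariance discussed in \cite[Section 3.2]{CHP}.

\subsection{Assumption on the noise}

\begin{assumption}\label{ass:noise}
For a given $\sigma>0$, we have $\E\Phi(\epsilon)\le\E\Phi(\sigma g)$ for every convex $\Phi:\R^n\to[0,\infty)$.
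\end{assumption}

By Jensen's inequality, this holds for centered Gaussian noise with covariance at most $\sigma^2I$. It also covers sub-Gaussian noise.

\begin{lemma}\label{lem:noise}
(a) If the $\epsilon_i$ are independent and $\E e^{\theta\epsilon_i}\le e^{\theta^2v^2/2}$ for all $\theta$, then Assumption \ref{ass:noise} holds with $\sigma=7v$.

(b) Under Assumption \ref{ass:noise}, if $\Phi\ge0$ is convex and $1$-Lipschitz, then $\E\Phi(\epsilon/\sigma)^2\le\E\Phi(g)^2$, and $\Prob\{\Phi(\epsilon/\sigma)>\E\Phi(g)+t\}\le e^{-t^2/2}$ for all $t>0$.
\end{lemma}

\section{Consistency results for all d-stationary solutions}\label{sec:cons}

The results of this section are proved in Appendix \ref{app:cons}. The passage from \eqref{eq:key} to error bounds follows familiar arguments \cite{KLT,OH,CRPW,TOH}, which we give in full.

\subsection{Non-asymptotic upper bound for prediction errors}

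The mean of the response need not be sparse, or even linear in $X$.

\begin{theorem}\label{thm:pred}
Let $X$ be any matrix and let $y=f+\epsilon$, where $f\in\R^n$ is fixed and $\epsilon$ satisfies Assumption \ref{ass:noise}. Every d-stationary solution $\hat\beta$ of \eqref{eq:obj} satisfies
\[
\frac1n\E\|X\hat\beta-f\|^2\le\min_{1\le s\le p}\ \min_{\|\beta\|_0\le s}\Big\{\frac1n\|X\beta-f\|^2+\frac{\sigma^2r_s^2}{n}\Big\}.
\]
For each $t>0$, the same inequality holds without the expectation, with $r_s+t$ in place of $r_s$, with probability at least $1-e^{-t^2/2}$.
\end{theorem}

In particular, under \eqref{eq:model} with $N(0,\sigma^2I)$ noise,
\[
\sup_X\ \sup_{\|\beta^*\|_0\le s}\ \frac1n\E\|X(\hat\beta-\beta^*)\|^2\le(2+o(1))\frac{\sigma^2s\log(p/s)}n\qquad\text{as }p/s\to\infty .
\]
For an orthogonal design, the right side is the minimax risk over all estimators \cite{DJHS}. The constant $2$ is therefore the best possible in a bound valid for every design. Theorem \ref{thm:pred} applies to the designs of \cite{ZWJ}, so separability is essential in their lower bound.

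\begin{remark}
The proof uses only Theorem \ref{thm:main}. It applies to any finite family of linear models, such as overlapping groups or piecewise polynomials, with remainder $\sigma^2(2L_a+2\sqrt{d_aL_a}+2d_a)/n$. The bound for exponential weighting in \cite{LB} has remainder $\sigma^2(4L_a+d_a)/n$, which is larger when $L_a$ is large compared with $d_a$.
\end{remark}

\subsection{Non-asymptotic upper bound for estimation errors}

Estimating $\beta^*$ itself requires a condition on $X$. We use the support-free restricted eigenvalue condition of \cite{BLT}. Its cone contains $\{v:\|v_{S^c}\|_1\le3\|v_S\|_1\}$ for every $|S|\le s$, so it is stronger than the corresponding condition at the true support alone.

\begin{assumption}\label{ass:re}
For some $\gamma>0$, $\|Xv\|^2/n\ge\gamma\|v\|_2^2$ whenever $\|v\|_1\le4\sqrt s\,\|v\|_2$.
\end{assumption}

\begin{theorem}\label{thm:est}
Suppose that \eqref{eq:model} holds with $\|\beta^*\|_0\le s$, together with Assumptions \ref{ass:noise} and \ref{ass:re}. Add the term $\tau\|\beta\|_1$ to \eqref{eq:obj}, with $\tau=\sigma r_s\sqrt{\gamma/(ns)}$. With probability at least $1-e^{-r_s^2/2}$, every d-stationary solution satisfies
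\[
\|\hat\beta-\beta^*\|_2\le\frac{4\sigma r_s}{\sqrt{n\gamma}},\qquad \frac1{\sqrt n}\|X(\hat\beta-\beta^*)\|\le\frac{4\sigma r_s}{\sqrt n}.
\]
\end{theorem}

No column normalization is assumed. The estimation bound is of minimax order when $X^TX=n\gamma I$, so the exponent of $\gamma$ cannot be improved.

\subsection{Random designs and exact recovery}

For a positive semidefinite matrix $\Sigma$, write $\|v\|_\Sigma=\|\Sigma^{1/2}v\|$. Let $P_{\Sigma^{1/2}}$ be the penalty constructed from the matrix $\Sigma^{1/2}$. It depends on the covariance and not on the sample.

\begin{theorem}\label{thm:random}
Let the rows of $X$ be independent $N(0,\Sigma)$ vectors. Let \eqref{eq:model} hold for a fixed $\beta^*$ with $\|\beta^*\|_0\le s$, and let $t>0$.

(a) Suppose $\epsilon=0$ and $n>(r_s+t)^2+1$. With probability at least $1-e^{-t^2/2}$, the solutions of
\[
\min\{P_{\Sigma^{1/2}}(\beta):X\beta=y\}
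\]
are exactly the vectors with $\|\beta-\beta^*\|_\Sigma=0$. On this event, $\beta^*$ is the unique solution if $\Sigma$ is nonsingular.

(b) Suppose $\epsilon$ is any random vector independent of $X$, and $n\ge100(r_s+t)^2+2$. With probability at least $1-2e^{-t^2/2}$, every minimizer of $\|y-X\beta\|+2P_{\Sigma^{1/2}}(\beta)$ satisfies
\[
\|\hat\beta-\beta^*\|_\Sigma\le\frac{8(r_s+t)\|\epsilon\|}{n-2}.
\]
\end{theorem}

To leading order, the sample size in (a) is the one known for $\ell_1$ minimization when $\Sigma=I$ \cite{CRPW}. Thus the lower bound of \cite{KKMR1} for preconditioned $\ell_1$ norms does not extend to general convex penalties.

\section{The concave part and the oracle estimator}\label{sec:concave}

Let $S$ be the support of $\beta^*$. The oracle estimator $\beta^O$ is least squares on $S$, so $X\beta^O=\Pi_Sy$. Its prediction risk is at most $\sigma^2|S|/n$, with no logarithm. The results of this section are proved in Appendix \ref{app:concave}.

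\subsection{Concavity is necessary}

The next bound applies to all penalties, including non-separable ones chosen with knowledge of the sparsity and the signal strength.

\begin{theorem}\label{thm:lower}
Let $X^TX=nI_p$, $\epsilon\sim N(0,\sigma^2I)$ and $p\ge2s$. Set $\lambda_*=\sigma\sqrt{2\log(p/s)/n}$ and let $b\ge\lambda_*$. Let $\Theta$ consist of the vectors with $s$ entries equal to $b$ and all others zero. For every penalty of concavity at most $\eta\in[0,1)$, the penalized least squares estimator satisfies
\[
\max_{\beta^*\in\Theta}\E\|\hat\beta-\beta^*\|^2\ge s\left(\frac{[(1-\delta)\lambda_*-\eta b]_+}{1-\eta}\right)^2,
\]
where $\delta$ depends only on $p/s$ and tends to $0$ as $p/s\to\infty$.
\end{theorem}

For $\eta=0$, this matches Theorem \ref{thm:pred}, including the constant, at every signal strength $b\ge\lambda_*$. For $\eta>0$, the quantity $(\lambda_*-\eta b)_+/(1-\eta)$ is the amount by which MCP with level $\l_*$ and concavity $\eta$ shrinks an observation of size $b$. In particular, a risk of oracle order requires $b\ge(1-o(1))\lambda_*/\eta$.

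\subsection{Any positive concavity is sufficient}

Here we use the quadratic envelope of \cite{Carlsson}, taken in the space of fits. It is related to $Q$-aggregation \cite{DRXZ} and equals MCP on orthogonal designs. Fix $\eta\in(0,1)$ and put $\omega=1+2\sqrt{\log p}$. Let $G$ be the largest convex minorant, on the column space of $X$, of
\begin{equation}\label{eq:env}
\mu\longmapsto\frac{3\sigma^2\omega^2}{\eta}\min\{\|\beta\|_0:X\beta=\mu\}+\frac\eta2\|\mu\|^2 .
\end{equation}
The DC penalty $P^\eta(\beta)=\frac1nG(X\beta)-\frac{\eta}{2n}\|X\beta\|^2$ has concavity at most $\eta$.

\begin{theorem}\label{thm:oracle}
Let $X$ be any matrix, let \eqref{eq:model} and Assumption \ref{ass:noise} hold, and let $s=|S|$. Suppose that
\begin{equation}\label{eq:margin}
\dist(X\beta^*,E_T)\ge\frac{6\sigma\omega}{\eta}\sqrt{|S\setminus T|}\qquad\text{for all }|T|\le2s.
\end{equation}
With probability at least $1-4/p$, every d-stationary solution for $\frac1{2n}\|y-X\beta\|^2+P^\eta(\beta)$ satisfies $X\hat\beta=X\beta^O$.
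\end{theorem}

On an orthogonal design, \eqref{eq:margin} reads $\min_{j\in S}|\beta_j^*|\ge6\sigma\omega/(\eta\sqrt n)$. This matches Theorem \ref{thm:lower} up to a constant when $\log(p/s)$ is of the order of $\log p$.

\section{Convex penalty with generalized loss functions}\label{sec:glm}

The seminorm $P_X$ also serves for generalized linear models. Let $\psi$ be a cumulant function and $I$ a closed interval, and consider
\begin{equation}\label{eq:glm}
\min_{\beta:\,X\beta\in I^n}\ \frac1n\sum_{i=1}^n\big\{\psi(x_i^T\beta)-y_ix_i^T\beta\big\}+\frac\sigma nP_X(\beta).
\end{equation}

\begin{theorem}\label{thm:glm}
Suppose that $\psi''\ge\alpha>0$ on $I$, that $X\beta^*\in I^n$ and $\|\beta^*\|_0\le s$, and that the errors $\epsilon_i=y_i-\psi'(x_i^T\beta^*)$ satisfy Assumption \ref{ass:noise}. Then every d-stationary solution of \eqref{eq:glm} satisfies
\[
\frac1n\E\|X(\hat\beta-\beta^*)\|^2\le\frac{\sigma^2r_s^2}{\alpha^2n}.
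\]
\end{theorem}

The proof is in Appendix \ref{app:cons}. For logistic regression with $I=[-B,B]$, we may take $\sigma=7/2$ and $\alpha=e^B/(1+e^B)^2$. Restricted strong convexity of the loss in $\beta$, as assumed in \cite[Section 5]{CHP}, is not needed for this prediction bound.

\section{Conclusions}\label{sec:concl}

We have separated three properties of a penalized method. The best-subset prediction rate requires neither concavity nor an eigenvalue condition. The oracle risk requires concavity, and a small amount is enough for well-separated signals. The third property, efficient computation, is not provided by our results.

The seminorm is obtained through a minimax argument and a limit, and the solution of \eqref{eq:obj} need not be sparse. A polynomial-time implementation for all designs should not be expected. Under a hardness assumption for negatively spiked sparse principal component analysis, no efficient method attains small prediction error on all designs with $n=o(\min\{p,s^{2-\delta}\})$ samples, for fixed $\delta>0$ \cite{BDT}; see also \cite{KKMR2}. Theorem \ref{thm:pred} shows that this obstruction is computational and is not a limitation of convexity.

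Two questions remain open. The first is to describe the designs for which a seminorm satisfying \eqref{eq:key}, up to a constant, can be evaluated efficiently. The second is whether, for each small $\eta$, a single penalty can combine the oracle property of Theorem \ref{thm:oracle} with the uniform bound of Theorem \ref{thm:pred}, up to an absolute constant.

\appendix

\section{Proofs in Section \ref{sec:form}}\label{app:main}

Write $b_a$ for the right side of \eqref{eq:main}. It increases with $d_a$, so we may assume $d_a=\dim E_a$. Let $\mathcal T$ be the set of $1$-Lipschitz maps from $H$ to $H$. For $T\in\mathcal T$, define the risk
\[
\mathcal R(T,\mu)=\E\|T(\mu+g)-\mu\|^2 .
\]
It is finite, convex in $T$ and continuous in $\mu$.

\subsection{A bound for each finite prior}

\begin{lemma}\label{lem:bayes}
Let $\mu_1,\dots,\mu_k$ be distinct points with labels $a(i)$ such that $\mu_i\in E_{a(i)}$. For every probability vector $\nu$, there is $T\in\mathcal T$ with
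\[
\sum_i\nu_i\,\mathcal R(T,\mu_i)\le\sum_i\nu_i\,b_{a(i)} .
\]
\end{lemma}

\begin{proof}
Discard the points with $\nu_i=0$, and then the labels that no longer occur. Let $I_a=\{i:a(i)=a\}$. Choose $\pi_a\ge e^{-L_a}$ with $\sum_a\pi_a=1$, and define the positive probability vector
\[
m_i=\pi_a\,\nu_i\Big/\sum_{j\in I_a}\nu_j,\qquad i\in I_a .
\]

\emph{Step 1: transport.} For $c\in\R^k$, let
\[
\varphi(z)=\max_i\{\langle z,\mu_i\rangle-c_i\},\qquad C_i=\{z:\langle z,\mu_i\rangle-c_i=\varphi(z)\}.
\]
Since the points are distinct, different cells $C_i$ meet in null sets. We can choose $c$ so that $\Gamma(C_i)=m_i$ for all $i$. This is semi-discrete optimal transport \cite{AHA}, and we recall the argument. The function $J(c)=\E\varphi(g)+\sum_im_ic_i$ is continuous and is unchanged when a constant is added to every $c_i$. If $\min_ic_i=0$, then $J(c)\ge\sum_im_ic_i$, so $J$ has a minimizer. By dominated convergence, $\partial J/\partial c_i=m_i-\Gamma(C_i)$, and this vanishes at the minimizer.

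Define
\[
T(y)=y-\arg\min_z\Big\{\varphi(z)+\frac12\|z-y\|^2\Big\}.
\]
This is the proximal map of the conjugate $\varphi^*$, so $T\in\mathcal T$. If $z\in C_i$, then $\mu_i\in\partial\varphi(z)$, and hence $T(\mu_i+z)=\mu_i$. Therefore
\begin{equation}\label{eq:cell}
\mathcal R(T,\mu_i)\le\Delta_i:=\E\dist^2(g,C_i).
\end{equation}

\emph{Step 2: slicing.} Fix $a$ and abbreviate $d=d_a$, $L=L_a$. Let $W=\bigcup_{i\in I_a}C_i$. For $u\in E_a$, set
\[
W_u=\{w\in E_a^\perp:u+w\in W\},
\]
and let $q(u)\le1$ be the standard Gaussian measure of $W_u$ in $E_a^\perp$.

Suppose that $z=u+w\in C_i$, with $i\in I_a$, $u\in E_a$ and $w\in E_a^\perp$. We claim that the whole slice $u+W_u$ lies in $C_i$. Let $z'\in u+W_u$, and choose $j\in I_a$ with $z'\in C_j$. Since $z-z'$ is orthogonal to both $\mu_i$ and $\mu_j$,
\[
\langle z',\mu_i\rangle-c_i=\langle z,\mu_i\rangle-c_i\ge\langle z,\mu_j\rangle-c_j=\langle z',\mu_j\rangle-c_j=\varphi(z').
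\]
This proves the claim. Now split $g$ into its components in $E_a$ and $E_a^\perp$, and apply (G2) in $E_a^\perp$. For every $z=u+w\in C_i$ we obtain
\begin{equation}\label{eq:slice}
\Delta_i\le\E\dist^2(g,u+W_u)\le d+\|u\|^2+2\log\frac1{q(u)} .
\end{equation}

\emph{Step 3: integration.} Let $t\in(0,1)$. The part of $W$ on which $q(u)=0$ is a null set. By \eqref{eq:slice} and Fubini's theorem,
\begin{align*}
\sum_{i\in I_a}m_i\,e^{(1-t)(\Delta_i-d)/2}
&\le\int_W\Big(\frac{e^{\|u\|^2/2}}{q(u)}\Big)^{1-t}d\Gamma(z)\\
&=(2\pi)^{-d/2}\int_{E_a}q(u)^t\,e^{-t\|u\|^2/2}\,du\ \le\ t^{-d/2}.
\end{align*}
Divide by $\pi_a\ge e^{-L}$ and apply Jensen's inequality to get
\[
\sum_{i\in I_a}\frac{m_i}{\pi_a}\Delta_i\le d+\frac{2L+d\log(1/t)}{1-t}.
\]
We have $\log(1/t)\le(1-t)+(1-t)^2/(2t)$. With $x=t/(1-t)$, the right side is therefore at most $2d+2L+2Lx+d/(2x)$. The infimum of this expression over $x>0$ is $b_a$. Multiplying by $\sum_{j\in I_a}\nu_j$, summing over $a$ and using \eqref{eq:cell} proves the lemma.
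\end{proof}

\subsection{One map for all points}

\begin{lemma}\label{lem:uniform}
There is $T\in\mathcal T$ such that $\mathcal R(T,\mu)\le b_a$ for every $a$ and every $\mu\in E_a$.
\end{lemma}

\begin{proof}
The case $H=\{0\}$ is trivial. Otherwise, take distinct points $\mu_1,\mu_2,\dots$ of $\bigcup_aE_a$ that include a dense subset of each $E_a$. Give each point the label $a(i)$ that has the smallest $b_a$ among the subspaces containing it.

Fix $k$. The set
\[
V=\{v\in\R^k:\text{there is }T\in\mathcal T\text{ with }\mathcal R(T,\mu_i)-b_{a(i)}\le v_i\text{ for all }i\le k\}
\]
is convex, since $\mathcal T$ is convex and the risk is convex in $T$. Suppose that $V$ does not meet the open convex set $(-\infty,1/k)^k$. A separating hyperplane then gives a probability vector $\nu$ with $\langle\nu,v\rangle\ge1/k$ for all $v\in V$. This contradicts Lemma \ref{lem:bayes}. Hence some $T_k\in\mathcal T$ satisfies $\mathcal R(T_k,\mu_i)\le b_{a(i)}+1/k$ for all $i\le k$.

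The values $T_k(0)$ are bounded, because
\[
\|T_k(0)\|\le\mathcal R(T_k,\mu_1)^{1/2}+\|\mu_1\|+\E\|\mu_1+g\| .
\]
By the Arzel\`a--Ascoli theorem, a subsequence converges pointwise to some $T\in\mathcal T$. Fatou's lemma gives $\mathcal R(T,\mu_i)\le b_{a(i)}$ for all $i$. Continuity in $\mu$ extends the bound to all of each $E_a$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:main}}

\begin{proof}
Take $T$ from Lemma \ref{lem:uniform} and let $Z(y)=y-T(y)$. Since $T$ is $1$-Lipschitz, the Cauchy--Schwarz inequality gives
\begin{equation}\label{eq:mono}
\langle Z(y)-Z(y'),y-y'\rangle\ge0\qquad\text{for all }y,y'.
\end{equation}
Let $K$ be the closed convex hull of the range of $Z$. Let $K_\mu$ be the set of maximizers of $\langle\cdot,\mu\rangle$ over $K$.

Fix $\mu\in E_a$. For integers $j\ge1$, put
\[
e_j=T(j\mu+g)-j\mu=g-Z(j\mu+g).
\]
Since $j\mu\in E_a$, Fatou's lemma gives $\E\liminf_j\|e_j\|^2\le b_a$. For almost every $g$ there is thus a subsequence along which $Z(j\mu+g)$ converges to a point $z\in K$ with $\|g-z\|=\liminf_j\|e_j\|$. Apply \eqref{eq:mono} with $y=j\mu+g$, divide by $j$, and pass to the limit. The result is $\langle z-Z(y'),\mu\rangle\ge0$ for every $y'$, so $z\in K_\mu$. It follows that $K_\mu$ is nonempty and
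\begin{equation}\label{eq:face}
\E\dist^2(g,K_\mu)\le b_a .
\end{equation}

In particular, the support function $h_K(\mu)=\sup_{z\in K}\langle z,\mu\rangle$ is finite on every $E_a$. It is subadditive and the $E_a$ span $H$, so it is finite on $H$. Define the seminorm
\[
N(\mu)=\tfrac12\{h_K(\mu)+h_K(-\mu)\}.
\]
Its subdifferential at $\mu$ contains $\frac12(K_\mu-K_{-\mu})$. Hence
\[
\dist^2(g,\partial N(\mu))\le\tfrac12\dist^2(g,K_\mu)+\tfrac12\dist^2(-g,K_{-\mu}).
\]
Taking expectations and applying \eqref{eq:face} at $\mu$ and at $-\mu$ proves \eqref{eq:main}.
\end{proof}

\subsection{Proof of Lemma \ref{lem:noise}}

\begin{proof}
(a) By independence we may replace one coordinate at a time, so let $n=1$. The moment bound forces $\E\epsilon=0$. Let $\xi=\epsilon-\epsilon'$, where $\epsilon'$ is an independent copy. For $x\ge0$,
\[
\Prob\{|\xi|>3v(1+x)\}\le2e^{-9(1+x)^2/4}\le\sqrt{2/\pi}\,e^{-(1+x)^2/2}\le\Prob\{|g|>x\}.
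\]
Thus $|\xi|$ is stochastically dominated by $3v(1+|g|)$. The function $u\mapsto\Phi(u)+\Phi(-u)$ is nondecreasing for $u\ge0$, and $\xi$ is symmetric. Therefore
\[
\E\Phi(\epsilon)\le\E\Phi(\xi)\le\E\Phi\big(3v(g+\sign g)\big).
\]
Let $k=\sqrt{\pi/2}$ and $\bar g=\E[g\mid\sign g]=(\sign g)/k$. Then $g+\sign g$ is a convex combination of $(1+k)g$ and $(1+k)\bar g$. By Jensen's inequality, the last expectation is at most $\E\Phi(3v(1+k)g)$. This is at most $\E\Phi(7vg)$, since $3(1+k)<7$.

(b) Apply Assumption \ref{ass:noise} to the convex functions $\Phi(\cdot/\sigma)^2$ and $e^{t\Phi(\cdot/\sigma)}$. Then use (G1) and Markov's inequality.
\end{proof}

\section{Proofs in Sections \ref{sec:cons} and \ref{sec:glm}}\label{app:cons}

Let $\Pi$ be the projection onto the column space $H$ of $X$. For a fixed $\beta$ with $\|\beta\|_0\le s$, put
\[
D_\beta=\dist\big(\Pi\epsilon/\sigma,\partial N_X(X\beta)\big).
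\]
By \eqref{eq:key} and Lemma \ref{lem:noise}(b),
\begin{equation}\label{eq:D}
\E D_\beta^2\le r_s^2,\qquad\Prob\{D_\beta>r_s+t\}\le e^{-t^2/2}.
\end{equation}
Using the subgradient closest to $\Pi\epsilon/\sigma$, we have for every $\beta'$
\begin{equation}\label{eq:absorb}
\langle\epsilon,X(\beta'-\beta)\rangle+\sigma P_X(\beta)-\sigma P_X(\beta')\le\sigma D_\beta\,\|X(\beta'-\beta)\| .
\end{equation}

\subsection{Proof of Theorem \ref{thm:pred}}

\begin{proof}
Let $\mu=X\beta$ and $\hat\mu=X\hat\beta$. By \eqref{eq:vi} and \eqref{eq:absorb},
\[
\langle\hat\mu-f,\hat\mu-\mu\rangle\le\sigma D_\beta\|\hat\mu-\mu\| .
\]
Twice the left side equals $\|\hat\mu-f\|^2+\|\hat\mu-\mu\|^2-\|\mu-f\|^2$. Twice the right side is at most $\sigma^2D_\beta^2+\|\hat\mu-\mu\|^2$. Hence
\[
\|\hat\mu-f\|^2\le\|\mu-f\|^2+\sigma^2D_\beta^2 .
\]
For each assertion, take the nonrandom pair $(s,\beta)$ that attains the corresponding minimum and apply \eqref{eq:D}.
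\end{proof}

\subsection{Proof of Theorem \ref{thm:est}}

\begin{proof}
Let $h=\hat\beta-\beta^*$, $x=\|Xh\|/\sqrt n$ and $\rho=\sigma r_s/\sqrt n$, so that $\tau\sqrt s=\rho\sqrt\gamma$. Work on the event $D_{\beta^*}\le2r_s$, whose probability is bounded in \eqref{eq:D}. Since $\|\beta^*\|_1-\|\hat\beta\|_1\le2\sqrt s\|h\|_2-\|h\|_1$, inequalities \eqref{eq:vi} and \eqref{eq:absorb} give
\[
x^2\le2\rho x+\tau\big(2\sqrt s\|h\|_2-\|h\|_1\big).
\]
If $\|h\|_1\le4\sqrt s\|h\|_2$, then $\|h\|_2\le x/\sqrt\gamma$. Hence $x^2\le4\rho x$, and both bounds follow. Otherwise $x^2+2\rho\sqrt\gamma\|h\|_2\le2\rho x$. This gives $x\le2\rho$ and $\|h\|_2\le\rho/(2\sqrt\gamma)$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:random}}

\begin{proof}
Write $X=Z\Sigma^{1/2}$ with $Z$ standard Gaussian, and work in the range $H$ of $\Sigma^{1/2}$. Let $F=\partial N_{\Sigma^{1/2}}(\Sigma^{1/2}\beta^*)$ and $h_F(h)=\max_{z\in F}\langle z,h\rangle$. For $h=\Sigma^{1/2}(\beta-\beta^*)$ and any $w\in H$,
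\begin{equation}\label{eq:hF}
h_F(h)\le P_{\Sigma^{1/2}}(\beta)-P_{\Sigma^{1/2}}(\beta^*),\qquad\langle w,h\rangle\le h_F(h)+\dist(w,F)\|h\| .
\end{equation}
Let $Z_m$ be a standard Gaussian matrix with $m$ rows. We apply (G3) with $\psi=h_F$. By \eqref{eq:hF} with $w=-g$, by \eqref{eq:key}, and since $\E\|g_m\|\ge\sqrt{m-1}$,
\[
\E\min_{h\in H,\,\|h\|=1}\{\|Z_mh\|+h_F(h)\}\ge\sqrt{m-1}-r_s .
\]
The minimum is $1$-Lipschitz in $Z_m$. Put $r=r_s+t$. With probability at least $1-e^{-t^2/2}$, (G1) then gives
\begin{equation}\label{eq:escape}
\|Z_mh\|+h_F(h)\ge(\sqrt{m-1}-r)\|h\|\qquad\text{for all }h\in H .
\end{equation}

(a) A feasible $\beta$ whose penalty is at most that of $\beta^*$ has $Zh=0$ and $h_F(h)\le0$. By \eqref{eq:escape} with $m=n$, it has $h=0$. Conversely, every $\beta$ with $h=0$ is feasible and has the same penalty as $\beta^*$.

(b) Condition on $\epsilon$ and write $\epsilon=\rho u$, with $\rho=\|\epsilon\|$ and $\|u\|=1$. The projection $w$ of $Z^Tu$ onto $H$ is standard Gaussian. The component $Z'$ of $Z$ orthogonal to $u$ is a standard Gaussian matrix with $n-1$ rows. With probability at least $1-2e^{-t^2/2}$, we have $\dist(w,F)\le r$, and \eqref{eq:escape} holds for $Z'$. Work on this event.

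For $h=\Sigma^{1/2}(\hat\beta-\beta^*)$, set
\[
x=\|h\|,\quad c=h_F(h),\quad A=\rho-\langle w,h\rangle,\quad B=\|Z'h\|,\quad W=\rho-2c .
\]
Comparing the objective at $\hat\beta$ and at $\beta^*$ gives $\sqrt{A^2+B^2}\le W$. In particular, $2c\le\langle w,h\rangle\le c+rx$, so $c\le rx$. Averaging the second inequality in \eqref{eq:hF} over an independent Gaussian vector gives $c\ge-r_sx$. Hence $0\le W-A\le2rx$, and
\[
B^2\le(W-A)(W+A)\le4rx(\rho+2rx).
\]
Let $a=\sqrt{n-2}\ge10r$. By \eqref{eq:escape}, $B\ge(a-2r)x\ge0.8ax$. Therefore $0.64a^2x^2\le4r\rho x+0.08a^2x^2$, which gives $x\le8r\rho/a^2$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:glm}}

\begin{proof}
Let $v=X(\hat\beta-\beta^*)$, and let $\psi'$ act coordinatewise. By the lower bound on $\psi''$, \eqref{eq:vi} and \eqref{eq:absorb},
\[
\alpha\|v\|^2\le\langle\psi'(X\hat\beta)-\psi'(X\beta^*),v\rangle\le\langle\epsilon,v\rangle+\sigma P_X(\beta^*)-\sigma P_X(\hat\beta)\le\sigma D_{\beta^*}\|v\| .
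\]
The claim follows from \eqref{eq:D}.
\end{proof}

\section{Proofs in Section \ref{sec:concave}}\label{app:concave}

\subsection{Proof of Theorem \ref{thm:lower}}

\begin{proof}
Measure all coefficients in units of $\sigma/\sqrt n$. Then $X^Ty/n=\beta^*+g$, and $\lambda_*$ becomes $M=\sqrt{2\log(p/s)}$. The objective is $(1-\eta)$-strongly convex, so $\hat\beta$ is a $\Lambda$-Lipschitz function of $\beta^*+g$, with $\Lambda=1/(1-\eta)$.

Take $s$ disjoint blocks of $q=\lfloor p/s\rfloor$ coordinates. Independently in each block, place the value $b$ at a uniformly chosen coordinate. Given the data outside a block, the estimate within it is a $\Lambda$-Lipschitz function $T$ of the data within it. It thus suffices to bound $\E\|e\|^2$ from below, where
\[
e=T(Y)-\mu,\qquad Y=\mu+g,\qquad\mu=b\,\mathbf e_i .
\]
Here $i$ is uniform on $\{1,\dots,q\}$ and $\mathbf e_i$ is the $i$th coordinate vector.

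Fix $2\le K\le q$. Let $J$ consist of $i$ and the indices of the $K-1$ largest $g_j$ with $j\ne i$. Apply two independent uniform permutations of $J$ to the pair $(\mu,Y)$. Call the results $(\mu',Y')$ and $(\mu'',Y'')$, and their errors $e'$ and $e''$. For each set $J_0$, a permutation of $J_0$ preserves both the law of $(\mu,Y)$ and the event $\{J=J_0\}$. Hence each copy has the law of $(\mu,Y)$.

Write $\|V\|_{L^2}=(\E\|V\|^2)^{1/2}$. The two copies are independent and identically distributed given $(\mu,Y)$, so $\E\langle e',e''\rangle\ge0$. Thus
\[
\|e'-e''\|_{L^2}\le\sqrt2\,\|e\|_{L^2},\qquad\|\mu'-\mu''\|_{L^2}=b\sqrt{2(1-1/K)} .
\]
On $J$ we have $Y=M\mathbf 1+(b-M)\mathbf e_i+w$, where $w_i=g_i$ and $w_j=g_j-M$ for $j\in J\setminus\{i\}$. Outside $J$ the two copies agree. Therefore
\[
\|Y'-Y''\|_{L^2}\le(b-M)\sqrt{2(1-1/K)}+2\|w\|_{L^2}.
\]
Combining these bounds with $\|\mu'-\mu''\|\le\|e'-e''\|+\Lambda\|Y'-Y''\|$ gives
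\[
(1-\eta)\|e\|_{L^2}\ge\sqrt{1-1/K}\,(M-\eta b)-\sqrt2\,\|w\|_{L^2}\ge M-\eta b-\frac MK-\sqrt2\,\|w\|_{L^2}.
\]
This proves the bound with $\delta=\min_K\{1/K+\sqrt2\|w\|_{L^2}/M\}$.

For fixed $K$, each of the $K-1$ largest of $q-1$ independent standard Gaussians, divided by $M$, tends to $1$ in probability. Each has variance at most $1$ by (G1), so the convergence also holds in $L^2$. Thus $\|w\|_{L^2}=o(M)$ for each fixed $K$, and $\delta\to0$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:oracle}}

\begin{proof}
By scaling, assume $\sigma=1$. For a set $T$, write $a=|T\setminus S|$, $m=|S\setminus T|$ and $k=a+m$. The matrices $\Pi_{S\cup T}-\Pi_S$ and $(I-\Pi_T)\Pi_S$ are contractions of rank at most $k$. There are at most $p^k/k!$ sets with a given $k$. Apply Lemma \ref{lem:noise}(b) with $t=2\sqrt{k\log p}$. Outside an event of probability $2\sum_{k\ge1}p^{-k}/k!\le4/p$, we have for all $T$
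\begin{equation}\label{eq:events}
\|(\Pi_{S\cup T}-\Pi_S)\epsilon\|\le\omega\sqrt k,\qquad\|(I-\Pi_T)\Pi_S\epsilon\|\le\omega\sqrt k .
\end{equation}

Let $\mu^O=\Pi_Sy$ and $w=(\Pi-\Pi_S)\epsilon=\Pi y-\mu^O$. We claim that for every $T$ and every $\mu\in E_T$, with $x=\|\mu-\mu^O\|$,
\begin{equation}\label{eq:claim}
\langle w,\mu-\mu^O\rangle\le\frac{3\omega^2}\eta(|T|-s)+\frac\eta2x^2 .
\end{equation}
By \eqref{eq:events}, the left side is at most $\omega\sqrt k\,x\le k\omega^2/\eta+\eta x^2/4$. Since $|T|-s=a-m$, it suffices to show
\[
(4m-2a)\,\omega^2/\eta\le\eta x^2/4 .
\]
This is clear if $a\ge2m$. If $a<2m$, then $|T|\le2s$ and $k\le3m$. In this case \eqref{eq:margin} and \eqref{eq:events} give
\[
x\ge\dist(X\beta^*,E_T)-\omega\sqrt{3m}\ge4\omega\sqrt m/\eta,
\]
which proves \eqref{eq:claim}.

By \eqref{eq:claim}, the affine function
\[
\mu\longmapsto\frac{3\omega^2s}\eta+\frac\eta2\|\mu^O\|^2+\langle w+\eta\mu^O,\mu-\mu^O\rangle
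\]
lies below the function \eqref{eq:env}, and hence below $G$. Its value at $\mu^O$ is at least $G(\mu^O)$, because $\mu^O\in E_S$. Therefore $w+\eta\mu^O\in\partial G(\mu^O)$. This is the optimality condition for $\mu^O$ to minimize the strictly convex function $\frac12\|y-\mu\|^2-\frac\eta2\|\mu\|^2+G(\mu)$ on $H$. Every d-stationary solution thus has $X\hat\beta=\mu^O$.
\end{proof}

\end{document}
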